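\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb R}}
\def\eps{\varepsilon}

\title{\bf Which Convex Polynomials are SOS-convex Semi-algebraic?\\ Almost All, but Not All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An SOS-convex semi-algebraic function is the maximum of a compact, semidefinite representable family of SOS-convex polynomials. The class was designed for nonsmooth optimization. In this paper, we ask which polynomials it contains. We show that it contains the whole interior of the cone of convex polynomials, in every dimension and even degree. On the other hand, we give an explicit strongly convex sextic in two variables which lies outside the class, although its epigraph is semidefinite representable. We also give a convex polynomial in four variables which the class cannot even approximate with small relative error. The same methods characterize the positively homogeneous members of the class, and show that every real-valued function with a semidefinite representable epigraph becomes a member when a high power of the norm is added. The proofs use positive semidefinite factorizations and the rigidity of convex minorants at infinity.
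\end{abstract}

{\bf Keywords:} SOS-convex semi-algebraic function, convex polynomial, semidefinite representation, positive semidefinite factorization, robust optimization.

\section{Introduction}

Semidefinite programming (SDP) solves a convex problem exactly when the convexity of the data comes with a suitable certificate. For polynomials, the standard certificate is SOS-convexity, due to Helton and Nie \cite{HN}. It is restrictive. Ahmadi and Parrilo \cite{AP} proved that all convex polynomials in $n$ variables of even degree $d$ are SOS-convex exactly when $n=1$, $d=2$ or $(n,d)=(2,4)$.

Chieu, Feng, Gao, Li and Wu \cite{CFGLW} enlarged the class by taking maxima of SOS-convex polynomials over compact SDP representable sets. They called these maxima SOS-convex semi-algebraic functions, and proved that programs built from them have exact SDP relaxations. A second-order cone analogue appears in \cite{YJL}. The aim in both papers is to reach nonsmooth functions such as norms. However, a maximum of infinitely many polynomials can be smooth, and can be a polynomial which does not belong to the family. This suggests a question which, to our knowledge, has not been asked:
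\begin{center}
{\it Which polynomials are SOS-convex semi-algebraic?\\ Only the SOS-convex ones, or all the convex ones?}
\end{center}

We show that neither alternative is correct. Our contributions are as follows.
\begin{itemize}
\item[(1)] In Section 3, we give a membership criterion and use it to characterize the positively homogeneous members. They are the sublinear functions and the even powers of seminorms whose epigraphs are SDP representable (Theorem \ref{th:hom}).

\item[(2)] In Section 4, we prove that every interior point of the cone of convex polynomials of degree at most $d$ is SOS-convex semi-algebraic, with a representing family of degree at most $d$ (Theorem \ref{th:generic}). Thus taking maxima closes the gap between convexity and SOS-convexity up to a set of measure zero. We also show that every real-valued function with an SDP representable epigraph becomes a member after adding $\eps\|x\|^d$ with $d$ large and even (Theorem \ref{th:reg}).

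\item[(3)] In Section 5, we show that the gap does not close completely. The polynomial
\begin{equation}\label{eq:sextic}
x^6+9x^5+23x^4+1000x^2+(5x^4+30x^3)y+(15x^2+1)y^2+50y^4
\end{equation}
is strongly convex and has an SDP representable epigraph, but it is not SOS-convex semi-algebraic (Theorem \ref{th:sextic}). By \cite{AP}, two is the least possible number of variables, and six is the least possible degree in two variables. In four variables, we obtain a failure which is stable under small relative perturbations (Theorem \ref{th:stable}).
\end{itemize}
Section 6 records the consequences for optimization and what remains open.

The closest positive results are those of Helton and Nie \cite{HN} and Scheiderer \cite{Sch25}, who represent compact convex sets under curvature assumptions. The closest negative results are the convex polynomials in \cite{AP} which are not SOS-convex, and the convex semi-algebraic sets in \cite{Sch18} which are not SDP representable. These results do not decide our question. By (2), failure of SOS-convexity does not prevent membership, and by (3), an SDP representation of the epigraph does not ensure it. The additional difficulty is to support the function at distant points by polynomials whose coefficients stay bounded.

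\section{Preliminaries}

We write $\R[x]_d$ for the real polynomials of degree at most $d$ on $\R^n$, and $\mathcal C_{n,d}$ for the cone of convex ones. A set of polynomials is \emph{bounded} if it is a bounded subset of some $\R[x]_d$. The norm $\|\cdot\|$ is Euclidean, and $S^N_+$ is the cone of positive semidefinite matrices of order $N$.

A set is \emph{SDP representable} if it is a projection of the solution set of a linear matrix inequality. This property is preserved by finite intersections, affine images and preimages, closures, dual cones, and convex hulls of finite unions; see \cite[Section 1]{Sch21}. In particular, the supremum of an SDP representable set of affine functions has an SDP representable epigraph.

A polynomial $p$ is \emph{SOS-convex} if $v^T\nabla^2p(x)v$ is a sum of squares of polynomials in $(x,v)$. Equivalently, $\partial_i\partial_jp=\langle P_i,P_j\rangle$ for some vectors of polynomials $P_1,\dots,P_n$. This agrees with the definition in \cite{CFGLW}, by \cite[Theorem 3.1]{AP}. The SOS-convex elements of $\R[x]_d$ form a closed, SDP representable cone which is stable under affine substitutions. Convex quadratics, even powers of affine functions and even powers of $\|x\|$ are SOS-convex.

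\begin{definition}{\bf (SOS-convex semi-algebraic functions \cite{CFGLW})}
An \emph{SOS-convex family} is a nonempty compact set $K$ of SOS-convex polynomials in some $\R[x]_d$. We put $g_K(x)=\max_{p\in K}p(x)$. A function $f:\R^n\to\R$ is \emph{SOS-convex semi-algebraic} if $f=g_K$ for an SOS-convex family $K$ which is SDP representable.
\end{definition}

In the notation of \cite{CFGLW}, $K=\{h_0+\sum_jy_jh_j:y\in\Omega\}$. The first lemma is implicit in that paper.

\begin{lemma}{\bf (Epigraphs)}\label{lem:epi}
Every SOS-convex semi-algebraic function has an SDP representable epigraph.
\end{lemma}
\begin{proof}
Let $f=g_K$, where $K\subset\R[x]_d$ is SDP representable and $d$ is even. Consider the pairs $(L,t)$ in which $L$ is a linear functional on $\R[x]_d$, nonnegative on squares, with $L(1)=1$ and $L(p)\le t$ for all $p\in K$. They form an SDP representable set. Its image under $(L,t)\mapsto(L(x_1),\dots,L(x_n),t)$ contains the epigraph, as point evaluations show. The reverse inclusion follows from the inequality $p(L(x_1),\dots,L(x_n))\le L(p)$, valid for such $L$ and SOS-convex $p$ \cite[Theorem 2.6]{Las}.
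\end{proof}

\begin{lemma}{\bf (Factorization \cite{GPT}, \cite[2.2]{Sch21})}\label{lem:GPT}
Let $S$ be a nonempty SDP representable set. There are an integer $N$ and matrices $U(z),V(\lambda)\in S^N_+$ such that $\lambda(z)={\rm Tr}(U(z)V(\lambda))$ for every $z\in S$ and every affine function $\lambda$ which is nonnegative on $S$.
\end{lemma}

Given positive weights $\omega=(\omega_1,\dots,\omega_n)$, we put $t^\omega x=(t^{\omega_1}x_1,\dots,t^{\omega_n}x_n)$ and give the monomial $x^\alpha$ the weighted degree $\sum_i\omega_i\alpha_i$. All our obstructions start from the following observation.

\begin{lemma}{\bf (Leading parts)}\label{lem:lead}
Let $K$ be an SOS-convex family and let $\kappa\ge\max_i\omega_i$. Suppose that $\limsup_{t\to\infty}t^{-\kappa}g_K(t^\omega x)<\infty$ for every $x$. Then each $p\in K$ has weighted degree at most $\kappa$, its part $\hat p$ of weighted degree $\kappa$ is SOS-convex, and
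\[
\lim_{t\to\infty}t^{-\kappa}g_K(t^\omega x)=\max_{p\in K}\hat p(x).
\]
\end{lemma}
\begin{proof}
Each $p\in K$ lies between an affine function and $g_K$. So $t^{-\kappa}p(t^\omega x)$ stays bounded as $t\to\infty$, for every $x$. This gives the degree bound. The SOS-convex polynomials $t^{-\kappa}p(t^\omega\,\cdot)$ therefore converge to $\hat p$, and the convergence is uniform in $p$ because $K$ is compact.
\end{proof}

\section{A membership criterion and homogeneous functions}

This section reduces membership to the construction of one supporting polynomial at each point.

We call a function $k:X\times A\to\R$ \emph{factorizable} if $k(x,a)={\rm Tr}(U(x)V(a))$ for some $N$ and some maps $U:X\to S^N_+$ and $V:A\to S^N_+$. No regularity of the maps is required. We shall freely use the following standard rules (compare \cite{FGPRT}).
\begin{itemize}
\item Sums and products of factorizable functions are factorizable: use direct sums and Kronecker products.
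\item A nonnegative function of $x$ alone, or of $a$ alone, is factorizable.
\item If each $k(\cdot,a)$ is a sum of squares of functions from one finite-dimensional space, then $k$ is factorizable: use Gram matrices.
\item If $k$ is factorizable on $X\times A_1$ and on $X\times A_2$, then it is factorizable on $X\times(A_1\cup A_2)$.
\end{itemize}

\begin{definition}{\bf (Supporting systems)}
A \emph{supporting system} for $f:\R^n\to\R$ over $A\subseteq\R^n$ is a bounded collection $(p_a)_{a\in A}$ of SOS-convex polynomials such that $p_a(a)=f(a)$ and $f(x)-p_a(x)$ is factorizable on $\R^n\times A$.
\end{definition}

By the last rule, supporting systems over two sets combine into one over their union.

\begin{proposition}{\bf (Membership criterion)}\label{prop:crit}
Let $f:\R^n\to\R$.
\begin{itemize}
\item[\rm(i)] The function $f$ is SOS-convex semi-algebraic if and only if it has a supporting system over $\R^n$. A system in $\R[x]_d$ yields a representing family in $\R[x]_d$.
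\item[\rm(ii)] Suppose that $f$ has an SDP representable epigraph, and let $\lambda_a$ be an affine minorant of $f$ with $\lambda_a(a)=f(a)$. Then $f(x)-\lambda_a(x)$ is factorizable on $\R^n\times\R^n$, and $(\lambda_a)$ is a supporting system over every bounded set.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $f(x)-p_a(x)={\rm Tr}(U(x)V(a))$, and fix a box in $\R[x]_d$ containing every $p_a$. Let $K_0$ consist of the SOS-convex $p$ in this box for which some $V\succeq0$ satisfies
\[
f(x)-p(x)={\rm Tr}(U(x)V)\quad\text{for all }x\in\R^n.
\]
These equations define an affine subspace in the finite-dimensional variable $(p,V)$, so $K_0$ is SDP representable. Its closure $K$ is an SDP representable SOS-convex family of minorants of $f$, and it contains every $p_a$. Hence $f=g_K$.

Conversely, let $f=g_K$ with $K$ SDP representable, and choose $p_a\in K$ with $p_a(a)=f(a)$. Apply Lemma \ref{lem:GPT} to $K$ and the affine functions $p\mapsto f(x)-p(x)$.

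(ii) Apply Lemma \ref{lem:GPT} to the points $(x,f(x))$ of the epigraph and the functions $(x,t)\mapsto t-\lambda_a(x)$. The subgradients of a real-valued convex function are bounded on bounded sets.
\end{proof}

The next lemma will be applied to Taylor remainders, in the manner of Helton and Nie \cite{HN}. It is a matrix counterpart of \cite[Proposition 3.5]{Sch21}.

\begin{lemma}\label{lem:PD}
Let $X\subseteq\R^n$. Let $(M_a)_{a\in A}$ be symmetric matrix polynomials of degree at most $k$ with uniformly bounded coefficients. Suppose that $M_a(x)\succeq c(1+\|x\|)^kI$ on $X\times A$ for some $c>0$. Then $w_a(x)^TM_a(x)w_a(x)$ is factorizable on $X\times A$ for any affine maps $w_a$.
\end{lemma}
\begin{proof}
The vector $m(x)=(1+\|x\|)^{-k}(x^\alpha)_{|\alpha|\le k}$ is bounded. We have $M_a(x)=(1+\|x\|)^k\Phi_a(m(x))$ for uniformly bounded linear maps $\Phi_a$, and $\Phi_a\succeq cI$ on $m(X)$. Cover $m(X)$ by finitely many cubes which meet it. If the cubes are small enough, then $\Phi_a(e)\succeq0$ for all $a$ and all their vertices $e$. Write $m(x)=\sum_e\mu_e(x)e$ with $\mu_e(x)\ge0$. Then
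\[
w_a(x)^TM_a(x)w_a(x)=\sum_e(1+\|x\|)^k\mu_e(x)\cdot w_a(x)^T\Phi_a(e)w_a(x).
\]
Each term is a nonnegative function of $x$ times a sum of squares of affine functions.
\end{proof}

\begin{theorem}{\bf (Homogeneous members)}\label{th:hom}
Let $f:\R^n\to\R$ be nonzero and positively homogeneous of real degree $\kappa\ge1$. Then $f$ is SOS-convex semi-algebraic if and only if both of the following hold:
\begin{itemize}
\item[\rm(i)] the epigraph of $f$ is SDP representable;
\item[\rm(ii)] either $\kappa=1$, or $\kappa$ is an even integer and $f(-x)=f(x)$ for all $x$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $f=g_K$ be SOS-convex semi-algebraic. Lemma \ref{lem:epi} gives (i). Lemma \ref{lem:lead} with unit weights gives $f=\max_{p\in K}\hat p$. Some $\hat p$ is nonzero, so $\kappa$ is an integer. A convex form of odd degree at least three vanishes, since its Hessian is both odd and positive semidefinite. This gives (ii).

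Now assume (i) and (ii). If $\kappa=1$, the $\lambda_a$ are linear minorants of $f$, so they form a bounded set, and Proposition \ref{prop:crit} applies. Let $\kappa$ be even. Then $f\ge0$, and $N=f^{1/\kappa}$ is the seminorm with unit ball $B=\{f\le1\}$. Choose linear forms $\ell_a$ with $|\ell_a|\le N$ and $\ell_a(a)=N(a)$. Put $\bar x=x/N(x)$ if $N(x)>0$, and $\bar x=0$ otherwise. By Lemma \ref{lem:GPT} applied to $B$, both functions
\[
N(x)\pm\ell_a(x)=N(x)\big(1\pm\ell_a(\bar x)\big)
\]
are factorizable. Hence so is
\[
f-\ell_a^\kappa=(N-\ell_a)(N+\ell_a)\sum_{j=0}^{\kappa/2-1}N^{2j}\ell_a^{\kappa-2-2j}.
\]
Thus $(\ell_a^\kappa)$ is a supporting system over $\R^n$.
\end{proof}

\begin{example}{\bf (Common penalty functions)}
The squares of the nuclear norm and of the spectral norm are SOS-convex semi-algebraic. The functions $\|x\|^3$ and $\max\{x_1,0\}^2$ are not, although their epigraphs are SDP representable.
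\end{example}

\section{Almost all convex polynomials are SOS-convex semi-algebraic}

By Proposition \ref{prop:crit}, the main task is to build a supporting system outside a large ball. Tangent planes no longer serve, because their coefficients are unbounded. We begin with the leading form.

\begin{lemma}\label{lem:form}
Let $g$ be a form of even degree $d\ge4$ with $\nabla^2g(x)\succ0$ for $x\ne0$. For a unit vector $u$, put
\[
s_u(x)=\frac{\nabla g(u)^Tx}{d\,g(u)},\qquad w_u(x)=x-s_u(x)u.
\]
Then $s_u(u)=1$ and
\begin{equation}\label{eq:form}
g(x)-g(u)s_u(x)^d=w_u(x)^TG_u(x)w_u(x),
\end{equation}
where the $G_u$ are symmetric matrix forms of degree $d-2$ with uniformly bounded coefficients, and $G_u(x)\succeq c\|x\|^{d-2}I$ for a constant $c>0$. Moreover, \eqref{eq:form} is factorizable as a function of $(x,u)$.
\end{lemma}
\begin{proof}
Euler's identity gives $g(u)>0$, $s_u(u)=1$ and $\nabla g(u)^Tw_u(x)=0$. Taylor's formula at the point $s_u(x)u$ then gives \eqref{eq:form} with
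\[
G_u(x)=\int_0^1(1-t)\,\nabla^2g\big(s_u(x)u+tw_u(x)\big)\,dt.
\]
For $x\ne0$, the argument of $\nabla^2g$ vanishes for at most one $t$, so $G_u(x)\succ0$. Compactness gives the uniform bounds. Finally, apply Lemma \ref{lem:PD} on the unit sphere and multiply by $\|x\|^d$.
\end{proof}

Lower-order terms will be absorbed by subtracting a square which vanishes at the point of contact. For $a\ne0$, put
\[
\tau_a(x)=1-a^Tx/\|a\|^2.
\]

\begin{lemma}{\bf (Absorbing lower-order terms)}\label{lem:absorb}
Let $d\ge6$ be even, let $\eps>0$, and let $\mathcal Q\subset\R[x]_{d-1}$ be bounded. There are $C>0$ and $R\ge1$ such that
\[
\eps\|x\|^d+q(x)-\tau_a(x)^2(\|x\|^2-C)^2
\]
is SOS-convex for all $q\in\mathcal Q$ and $\|a\|\ge R$.
\end{lemma}
\begin{proof}
We first check that $e=\eps\|x\|^d+2\|x\|^2$ is an interior point of the SOS-convex cone in $\R[x]_d$. This fact, and its use together with a rescaling, come from \cite{ACZ}. Let $k=d/2-1$ and $t=\|x\|^2$. For $0\le j\le k$, the polynomial
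\[
1+t^k-t^j-t^{k-j}=(1-t^j)(1-t^{k-j})
\]
is $(1-t)^2$ times a polynomial in $t$ with nonnegative coefficients, so it is a sum of squares in $x$. Summing over $j$, we see that $(1+\|x\|^{2k})\|v\|^2$ has a positive definite Gram matrix in the monomials $x^\alpha v_i$, $|\alpha|\le k$. The same is then true of $v^T\nabla^2e(x)v$. The Hessian form of any element of $\R[x]_d$ has a Gram matrix in these monomials which can be chosen to depend linearly on that element. Hence $e$ is interior.

Now put $C=\mu^{d-2}$ and $P_q=\eps\|x\|^d+q-(\|x\|^2-C)^2$. Then
\[
\mu^{-d}\big(P_q(\mu x)+C^2\big)=e(x)+\mu^{-d}q(\mu x)-\mu^{4-d}\|x\|^4,
\]
which tends to $e$ as $\mu\to\infty$, uniformly in $q$. Fix a large $\mu$. Then a ball of fixed radius around each $P_q$ in $\R[x]_d$ consists of SOS-convex polynomials. The polynomial $(1-\tau_a^2)(\|x\|^2-C)^2$ has degree $6\le d$ and tends to zero as $\|a\|\to\infty$, so the conclusion follows.
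\end{proof}

We come to the main positive result.

\begin{theorem}{\bf (Generic convex polynomials)}\label{th:generic}
Let $d\ge4$ be even. Let $f\in\mathcal C_{n,d}$, and suppose that its part $f_d$ of degree $d$ satisfies $\nabla^2f_d(x)\succ0$ for $x\ne0$.
\begin{itemize}
\item[\rm(i)] The polynomial $f$ is SOS-convex semi-algebraic if and only if its epigraph is SDP representable.
\item[\rm(ii)] If $\nabla^2f(x)\succ0$ for all $x$, then $f$ is SOS-convex semi-algebraic.
\end{itemize}
In particular, every interior point of $\mathcal C_{n,d}$ is SOS-convex semi-algebraic. In all these cases, the representing family can be chosen in $\R[x]_d$.
\end{theorem}
\begin{proof}
Steps 1 and 2 construct a supporting system in $\R[x]_d$ over $\{\|a\|\ge R\}$ for some $R$. Step 3 treats the remaining ball.

{\it Step 1: distant points, $d\ge6$.} Choose $\eps>0$ so that $g=f_d-\eps\|x\|^d$ still satisfies the hypothesis of Lemma \ref{lem:form}. Let $q=f-f_d$, and take $C$ and $R$ from Lemma \ref{lem:absorb}. For $\|a\|\ge R$, put $u=a/\|a\|$ and
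\[
p_a=g(u)s_u^d+\eps\|x\|^d+q-\tau_a^2(\|x\|^2-C)^2.
\]
These polynomials are SOS-convex and form a bounded set. The difference
\[
f-p_a=\big(g-g(u)s_u^d\big)+\tau_a^2(\|x\|^2-C)^2
\]
is factorizable and vanishes at $x=a$.

{\it Step 2: distant points, $d=4$.} For a unit vector $u$, the quadratic polynomial $x\mapsto u^T\nabla^2f(x)u$ has the positive definite quadratic part $u^T\nabla^2f_4(x)u=x^T\nabla^2f_4(u)x$. So it has a unique minimizer $\beta(u)$, which depends continuously on $u$. Let $\rho=\max_u\|\beta(u)\|$. For $\|a\|>\rho$, Brouwer's theorem gives a fixed point of the map $b\mapsto\beta((a-b)/\|a-b\|)$ on the ball of radius $\rho$. Thus we can write
\[
a=b+ru,\qquad\|b\|\le\rho,\quad\|u\|=1,\quad r\ge\|a\|-\rho,\quad\nabla^3f(b)[u,u,\cdot]=0.
\]

Apply Lemma \ref{lem:form} to $g=f_4$, and put $h=x-b$, $s=s_u(h)$ and $w=w_u(h)$. Let $T$ be the second-order Taylor polynomial of $f$ at $b$, which is a convex quadratic. Since $h=su+w$, we have $\nabla^3f(b)[h,h,h]=\nabla^3f(b)[w,w,w+3su]$. Therefore
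\[
f-T-f_4(u)s^4=w^TM_aw,\qquad M_a=G_u(h)+\tfrac16\nabla^3f(b)[\cdot,\cdot,w+3su].
\]
The first term of $M_a$ is at least $c\|h\|^2I$, and the second is $O(\|h\|)$. Also $s^2+\|w\|^2=O(\|h\|^2)$ and $\|x\|\le\|h\|+\rho$. All these bounds are uniform in $a$. Hence there are $\eps,\gamma>0$, independent of $a$, with
\[
\widetilde M_a:=M_a-(\eps s^2+\eps\|w\|^2-\gamma)I\succeq\eps(1+\|x\|)^2I.
\]

Define
\[
p_a=T+f_4(u)s^4-\frac{3\gamma^2}{\eps}\Big(\frac{s^4}{r^4}-\frac{4s}{r}+3\Big).
\]
For large $\|a\|$, the total coefficient of $s^4$ is positive, so the $p_a$ are SOS-convex. They form a bounded set. With $\tau=1-s/r$, we have
\[
3\Big(\frac{s^4}{r^4}-\frac{4s}r+3\Big)=\tau^4+2\tau^2\Big(2+\frac sr\Big)^2,\qquad
\Big(\tau-\frac sr\Big)^2=2\tau^2+\frac{2s^2}{r^2}-1.
\]
These identities give
\begin{align*}
f-p_a={}&w^T\widetilde M_aw+\frac1\eps\big(\eps\|w\|^2-\gamma\tau^2\big)^2+\gamma\Big(\tau-\frac sr\Big)^2\|w\|^2\\
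&+\Big(\eps-\frac{2\gamma}{r^2}\Big)s^2\|w\|^2+\frac{2\gamma^2}{\eps}\tau^2\Big(2+\frac sr\Big)^2.
\end{align*}
The first term is factorizable by Lemma \ref{lem:PD}. For large $\|a\|$, the others are sums of squares of elements of $\R[x]_2$. At $x=a$ we have $w=0$ and $\tau=0$, so $p_a(a)=f(a)$.

{\it Step 3: the ball $\|a\|\le R$.} Assertion (i) now follows from Proposition \ref{prop:crit} and Lemma \ref{lem:epi}. Under the hypothesis of (ii), we have $\nabla^2f(x)\succeq c(1+\|x\|^{d-2})I$ for some $c>0$. The tangent plane $\lambda_a$ satisfies
\[
f(x)-\lambda_a(x)=(x-a)^T\Big(\int_0^1(1-t)\nabla^2f\big(a+t(x-a)\big)\,dt\Big)(x-a).
\]
If $\|a\|\le R$, $\|x\|\ge4R$ and $\frac12\le t\le1$, then $\|a+t(x-a)\|\ge\|x\|/4$. So the integral is at least $c'(1+\|x\|)^{d-2}I$ for all $x$ and all $\|a\|\le R$, with some $c'>0$. By Lemma \ref{lem:PD}, the $\lambda_a$ form a supporting system over the ball, and (ii) follows.

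Finally, if $f$ is interior to $\mathcal C_{n,d}$, then $f-\eps(\|x\|^2+\|x\|^d)$ is convex for some $\eps>0$, and so is its part of degree $d$. Hence both Hessian conditions hold.
\end{proof}

\begin{remark}{\bf (New polynomial members)}
Outside the three cases of \cite{AP}, the SOS-convex cone is a proper closed subset of $\mathcal C_{n,d}$. So Theorem \ref{th:generic} gives a nonempty open set of members which are not SOS-convex. Also, every form as in Lemma \ref{lem:form} is a member, by Proposition \ref{prop:crit}. Adding a small multiple of $\|x\|^4$ to Saunderson's convex quartic form \cite{Sau} thus gives a nonnegative member which is not even a sum of squares.
\end{remark}

The same absorption argument applies to nonsmooth functions. Recall that a continuous semi-algebraic function on $\R^n$ grows at most polynomially, so the growth hypothesis below always holds for some $m$.

\begin{theorem}{\bf (Membership after regularization)}\label{th:reg}
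Let $\phi:\R^n\to\R$ have an SDP representable epigraph, and suppose that $|\phi(x)|=O(\|x\|^m)$ at infinity, where $m\ge2$ is even. Then $\phi+\eps\|x\|^d$ is SOS-convex semi-algebraic for every $\eps>0$ and every even $d\ge2m+4$.
\end{theorem}
\begin{proof}
The sum has an SDP representable epigraph, so only distant points $a$ need attention. Let $\lambda_a$ be an affine minorant of $\phi$ with $\lambda_a(a)=\phi(a)$. For $\|a\|\ge1$, its coefficients are $O(\|a\|^m)$. Put $\sigma=a^Tx/\|a\|^2=1-\tau_a$ and
\[
\chi(\sigma)=\sigma^m\big(1+\tfrac m2(1-\sigma)\big)^2.
\]
Since $\chi(1)=1$ and $\chi'(1)=0$, we have $1-\chi(\sigma)=\tau_a^2\theta(\sigma)$ for a polynomial $\theta$ of degree $m$. Choose $L$ so that $B(x)=L(1+\|x\|^2)^m\ge\phi(x)^2$, and put
\[
q_a=\chi(\sigma)\lambda_a-\tfrac12\tau_a^2\big(\theta(\sigma)^2+B\big).
\]
The coefficients of $\chi(\sigma)$ are $O(\|a\|^{-m})$. So the $q_a$ with $\|a\|\ge1$ form a bounded subset of $\R[x]_{2m+2}$. The difference
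\[
\phi-q_a=\chi(\sigma)(\phi-\lambda_a)+\tfrac12\tau_a^2\big(\theta(\sigma)+\phi\big)^2+\tfrac12\tau_a^2(B-\phi^2)
\]
vanishes at $a$, and it is factorizable by Proposition \ref{prop:crit}(ii) and the rules of Section 3. By Lemma \ref{lem:absorb}, the polynomials $\eps\|x\|^d+q_a-\tau_a^2(\|x\|^2-C)^2$ form a supporting system for $\phi+\eps\|x\|^d$ outside a ball.
\end{proof}

\section{Convex polynomials which are not SOS-convex semi-algebraic}

The constructions above rely on powers of linear forms, which can touch a convex form in any direction. When the variables have different growth rates, there may be no substitute for them. A convex minorant which touches at infinity must then retain most of the polynomial.

\begin{theorem}{\bf (A sextic in two variables)}\label{th:sextic}
Let $f$ be the polynomial \eqref{eq:sextic}. Then $\nabla^2f\succeq2I$ on $\R^2$, and the epigraph of $f$ is SDP representable. However, $\sup_{\R^2}|f-g_K|=\infty$ for every SOS-convex family $K$. In particular, $f$ is not SOS-convex semi-algebraic.
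\end{theorem}
\begin{proof}
{\it Step 1: convexity.} With $Y=y+x^2+3x$, we have
\begin{equation}\label{eq:hess}
\begin{aligned}
f_{xx}&=30Y^2+6x^2+2000,\\
f_{xy}&=20xY+40xy+30x^2,\\
f_{yy}&=30x^2+600y^2+2.
\end{aligned}
\end{equation}
Let $H=f_{xx}u^2+2f_{xy}uv+f_{yy}v^2$ and $H_0=4(xu+10yv)^2+2x^2u^2$. Direct expansion gives the two identities
\begin{align*}
H={}&H_0+\tfrac{10}3(3Yu+2xv)^2+\tfrac23x^2(9u+5v)^2+200y^2v^2\\
&+56u^2+2v^2+54(36-x^2)u^2,\\
H={}&H_0+20(Yu+xv)^2+10(Yu+3v)^2+5(18u-xv)^2+(3u-10yv)^2\\
&+100y^2v^2+371u^2+92v^2+5(x^2-36)v^2.
\end{align*}
The second uses $x^2=Y-y-3x$. The first identity shows that $H\ge2(u^2+v^2)$ for $|x|\le6$, and the second shows the same for $|x|\ge6$.

{\it Step 2: the epigraph.} Let $S\subset\R^2$ be one of the regions $\{x\le-6\}$, $\{|x|\le6\}$ and $\{x\ge6\}$. By Step 1, $H$ is a sum of squares plus a square multiplied by two affine functions which are nonnegative on $S$. Let $\lambda_a$ be the tangent plane of $f$ at $a$. Taylor's formula and Gaussian quadrature give fixed $c_j>0$ and $t_j\in(0,1)$ such that
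\[
f(z)-\lambda_a(z)=\sum_jc_j\,(z-a)^T\nabla^2f\big((1-t_j)a+t_jz\big)(z-a).
\]
If $\ell$ is affine and nonnegative on $S$, then $\ell((1-t_j)a+t_jz)=(1-t_j)\ell(a)+t_j\ell(z)$ is factorizable on $S\times S$. Hence $f(z)-\lambda_a(z)={\rm Tr}(U(z)V(a))$ on $S\times S$, with $U,V\succeq0$.

The affine functions $\lambda$ such that $f-\lambda={\rm Tr}(U(\cdot)V)$ on $S$ for some $V\succeq0$ form an SDP representable set, whose supremum equals $f$ on $S$. So the part of the epigraph above $S$ is SDP representable. The whole epigraph is the convex hull of the three parts.

{\it Step 3: a minorant with the same leading part.} Suppose that $f-g_K$ is bounded. After subtracting a constant from the elements of $K$, we may assume that $g_K\le f$. Lemma \ref{lem:lead} with $\omega=(2,3)$ and $\kappa=12$ gives
\[
\max_{p\in K}\hat p=x^6+50y^4.
\]
Fix $p\in K$ with $\hat p(1,1)=51$, and write $\hat p=\alpha x^6+\beta x^3y^2+\gamma y^4$. Convexity gives $\hat p_{yy}(x,0)=2\beta x^3\ge0$ for all $x$, so $\beta=0$. Since $\alpha\le1$ and $\gamma\le50$, we obtain $\hat p=x^6+50y^4$. Thus
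\[
r=f-p=\sum r_{ij}x^iy^j
\]
is nonnegative, and all its exponents satisfy $2i+3j\le11$.

The vertices of the Newton polygon of a nonnegative polynomial have even coordinates and positive coefficients \cite{Rez}. So the only possible vertices for $r$ are $(0,0)$, $(2,0)$, $(4,0)$, $(0,2)$ and $(2,2)$. In particular, $\deg r\le4$. By \eqref{eq:hess},
\[
0\le p_{xx}(x,-x^2)=-2r_{22}x^4+O(|x|^3)\qquad(|x|\to\infty).
\]
Hence $r_{22}\le0$, and $(2,2)$ is not a vertex. All exponents of $r$ therefore satisfy $i+2j\le4$. The leading part $r_{40}x^4+r_{21}x^2y+r_{02}y^2$ for the weights $(1,2)$ is nonnegative, so
\begin{equation}\label{eq:r}
r_{40}\ge0,\qquad r_{02}\ge0,\qquad r_{21}^2\le4r_{40}r_{02}.
\end{equation}

{\it Step 4: this minorant cannot be SOS-convex.} Write $p_{xx}=\|P\|^2$, $p_{xy}=\langle P,Q\rangle$ and $p_{yy}=\|Q\|^2$ with vectors of polynomials $P,Q$. By \eqref{eq:hess} and Step 3,
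\begin{align*}
\|P\|^2&=30Y^2+(6-12r_{40}+2r_{21})x^2+(\text{an affine function of }x,Y),\\
\|Q\|^2&=30x^2+600y^2+2-2r_{02},\\
\langle P,Q\rangle&=20xY+40xy+30x^2-2r_{21}x-r_{11}.
\end{align*}
Both $(x,Y)$ and $(x,y)$ are polynomial coordinate systems on $\R^2$, and terms of highest degree cannot cancel in a sum of squares. Therefore
\[
P=P_0+xP_1+YP_2,\qquad Q=Q_0+xQ_1+yQ_2
\]
with constant vectors $P_i,Q_i$. We have $\|P_2\|^2=\|Q_1\|^2=30$ and $\|Q_0\|^2=2-2r_{02}\le2$. In particular $r_{02}\le1$, and \eqref{eq:r} gives
\[
\|P_1\|^2=6-12r_{40}+2r_{21}\le6-12r_{40}+4\sqrt{r_{40}}\le\tfrac{19}3.
\]
Now expand $\langle P,Q\rangle$ in the linearly independent polynomials $1,x,y,x^2,xy,xY,yY$, replacing the term $Y$ by $y+x^2+3x$. The coefficient of $x^2$ gives
\[
30=\langle P_1,Q_1\rangle+\langle P_2,Q_0\rangle\le\sqrt{190}+\sqrt{60}<22.
\]
This contradiction completes the proof.
\end{proof}

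In this example, the obstruction lies in the lower-order terms. With more variables, it can be placed in the leading part. The Hessian below is a biquadratic form of the type studied by Choi \cite{Choi}.

\begin{theorem}{\bf (Failure of approximation)}\label{th:stable}
There are a convex polynomial $F$ on $\R^4$, positive outside the origin, and a number $\delta>0$ such that
\[
\limsup_{\|x\|\to\infty}\Big|\frac{g_K(x)}{F(x)}-1\Big|\ge\delta
\]
for every SOS-convex family $K$, of any degree.
\end{theorem}
\begin{proof}
{\it Step 1: the construction.} Let $(k_1,k_2,k_3,k_4)=(3,5,7,11)$, and put
\[
X_i=x_i^{k_i},\qquad\theta_i=1-\frac1{2k_i},\qquad t_{ij}=\sqrt{\theta_i\theta_j}\in\Big[\frac56,\frac{21}{22}\Big].
\]
For a symmetric matrix $M$, let $F_M=\sum_{i,j}M_{ij}X_i^2X_j^2$. With $\xi_i=2k_ix_i^{k_i-1}v_i$, the first two derivatives of $X_i^2$ in the direction $v$ are $X_i\xi_i$ and $\theta_i\xi_i^2$. Hence
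\begin{equation}\label{eq:biq}
\begin{aligned}
\tfrac12v^T\nabla^2F_M\,v={}&\sum_i(1+\theta_i)M_{ii}X_i^2\xi_i^2\\
&+\sum_{i<j}M_{ij}\big(2X_iX_j\xi_i\xi_j+\theta_iX_j^2\xi_i^2+\theta_jX_i^2\xi_j^2\big).
\end{aligned}
\end{equation}
We take $F=F_M$, where
\[
M_{ii}=\frac1{1+\theta_i},\quad M_{12}=\frac1{1-t_{12}},\quad M_{34}=\frac1{1-t_{34}},\quad M_{ij}=\eta m_{ij}\ \ (i\le2<j).
\]
Here $m_{13}=1$, $m_{14}=m_{23}=10$, $m_{24}=100$, and $\eta>0$ is small.

{\it Step 2: convexity.} Put $z_i=X_i\xi_i$. The last bracket in \eqref{eq:biq} is at least $2(z_iz_j+t_{ij}|z_iz_j|)$. So \eqref{eq:biq} is at least
\[
(z_1+z_2)^2+(z_3+z_4)^2+2\eta\Psi(z),\qquad\Psi(z)=\sum_{i\le2<j}m_{ij}\big(z_iz_j+\tfrac56|z_iz_j|\big).
\]
Let $Z$ be the set of unit vectors at which both squares vanish. We have
\[
\Psi(z)\ge(|z_3|+10|z_4|)\Big(\tfrac56(|z_1|+10|z_2|)-|z_1+10z_2|\Big).
\]
The second factor is positive near a point with $z_1=-z_2\ne0$, because $55/6>9$. The symmetric estimate applies near a point with $z_3=-z_4\ne0$. Thus $\Psi\ge0$ on an open neighbourhood of $Z$ in the unit sphere. On the rest of the sphere, the sum of the two squares has a positive minimum. So $F$ is convex for small $\eta$, which we now fix.

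{\it Step 3: reduction to one minorant.} Use the weights $\omega_i=1/(4k_i)$, for which $F$ is homogeneous of degree $1$, and let ${\bf1}=(1,1,1,1)$. Suppose that no $\delta$ as in the statement exists. Lemma \ref{lem:lead} then gives $\delta_\nu\to0$ and SOS-convex polynomials $p_\nu$, weighted homogeneous of degree $1$, with
\[
p_\nu\le(1+\delta_\nu)F,\qquad p_\nu({\bf1})\ge(1-\delta_\nu)F({\bf1}).
\]
They are nonnegative, being convex without constant or linear terms. So they form a bounded sequence. A limit point $p$ is SOS-convex and weighted homogeneous, with $p\le F$ and $p({\bf1})=F({\bf1})$.

The exponents of $p$ satisfy $\sum_i\alpha_i/k_i=4$. The $k_i$ are pairwise coprime, so $k_i$ divides $\alpha_i$, and $p$ is a quartic form in $X$. View $p$ as a polynomial in $X_i$, and let $c$ be the coefficient of the first power. As $x_i\to0$,
\[
\partial_i^2p=k_i(k_i-1)x_i^{k_i-2}c+O(x_i^{2k_i-2}).
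\]
Since $k_i-2$ is odd, convexity forces $c=0$. So no monomial of the quartic form contains a variable to the first power, and $p=F_{M'}$ for a symmetric matrix $M'$. Put $D=M-M'$. The quadratic form of $D$ is nonnegative on the nonnegative orthant and vanishes at the interior point ${\bf1}$. Hence $D\succeq0$.

{\it Step 4: the contradiction.} Write $\frac12v^T\nabla^2p\,v=\|\sum_iv_iP_i(x)\|^2$. By \eqref{eq:biq}, $\|P_i\|^2$ is $x_i^{2k_i-2}$ times a linear combination of the $X_j^2$. In a sum of squares, neither the highest nor the lowest terms for a grading can cancel. So $P_i$ is divisible by $x_i^{k_i-1}$, and the quotient is weighted homogeneous of degree $1/4$, hence linear in $X$. Thus
\[
\tfrac12v^T\nabla^2p\,v=\Big\|\sum_{i,j}\xi_iX_jE_{ij}\Big\|^2
\]
with constant vectors $E_{ij}$. The pairs $(X,\xi)$ fill a dense subset of $\R^8$, so we may compare coefficients with \eqref{eq:biq} for $M'$. For $i\ne j$, this gives
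\[
\|E_{ii}\|^2=(1+\theta_i)M'_{ii},\quad\|E_{ij}\|^2=\theta_iM'_{ij},\quad\langle E_{ii},E_{jj}\rangle+\langle E_{ij},E_{ji}\rangle=M'_{ij}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:interval}
(1-t_{ij})M'_{ij}\le\langle E_{ii},E_{jj}\rangle\le(1+t_{ij})M'_{ij}.
\end{equation}
Using the definition of $M$ and the inequality $2|D_{12}|\le D_{11}+D_{22}$, we obtain
\begin{align*}
\|E_{11}-E_{22}\|^2&\le-(1+\theta_1)D_{11}-(1+\theta_2)D_{22}+2(1-t_{12})D_{12}\\
&\le-\theta_1D_{11}-\theta_2D_{22}.
\end{align*}
So $E_{11}=E_{22}$ and $D_{11}=D_{22}=0$. In the same way, $E_{33}=E_{44}$ and $D_{33}=D_{44}=0$. Since $D\succeq0$, it follows that $M'=M$. Now \eqref{eq:interval} yields
\[
\tfrac{100}{22}\eta\le\langle E_{22},E_{44}\rangle=\langle E_{11},E_{33}\rangle\le2\eta,
\]
which is impossible.
\end{proof}

\begin{remark}{\bf (Prescribed growth rates)}
Let $\widetilde F$ be a convex polynomial of weighted degree at most $1$ whose leading part is sufficiently close to $F$. Then $\limsup_{\|x\|\to\infty}|\widetilde F/F-1|<\delta$, so $\widetilde F$ is not SOS-convex semi-algebraic. Thus the members are not even dense among the convex polynomials of weighted degree at most $1$. Theorem \ref{th:generic} does not extend from total degree to weighted degree.
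\end{remark}

\section{Applications to convex and robust optimization}

Consider the program
\[
\min f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\quad i=1,\dots,s,
\]
where each $f_i$ is one of the members provided by Theorems \ref{th:hom}, \ref{th:generic} and \ref{th:reg}. If a strictly feasible point exists, then \cite[Theorem 4.1]{CFGLW} expresses the optimal value as that of a single SDP. In particular, that theorem covers almost all data in $\mathcal C_{n,d}$, with a sum-of-squares constraint of degree $d$. Finite convergence of the moment hierarchy was already known under strict convexity assumptions \cite{Las}, at a level which depends on the whole program. Here each function is represented once, independently of the others. The cost lies in the linear matrix inequality describing its family, for whose size we claim no bound.

In robust optimization, $g_K$ is the worst case of an uncertain SOS-convex cost. Theorem \ref{th:generic} shows that almost every convex polynomial is such a worst case, over a compact SDP representable uncertainty set. Theorems \ref{th:sextic} and \ref{th:stable} show that some convex polynomials are not, whatever compact uncertainty set is allowed.

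Restriction to a plane preserves membership. So $\mathcal C_{n,d}$ contains non-members whenever $n\ge2$ and $d\ge6$, while by \cite{AP} it contains none if $n=1$, $d=2$ or $(n,d)=(2,4)$. We have not decided the remaining case $d=4$, $n\ge3$. By Theorem \ref{th:generic}, a counterexample there would lie on the boundary of $\mathcal C_{n,4}$.

\begin{thebibliography}{99}
\bibitem{ACZ} A. A. Ahmadi, A. Chaudhry and J. Zhang, Higher-order Newton methods with polynomial work per iteration, {\it Adv. Math.} 452 (2024).
\bibitem{AP} A. A. Ahmadi and P. A. Parrilo, A complete characterization of the gap between convexity and SOS-convexity, {\it SIAM J. Optim.} 23 (2013), 811--833.
\bibitem{CFGLW} N. H. Chieu, J. W. Feng, W. Gao, G. Li and D. Wu, SOS-convex semi-algebraic programs and its applications to robust optimization: a tractable class of nonsmooth convex optimization, arXiv:1702.02299.
\bibitem{Choi} M.-D. Choi, Positive semidefinite biquadratic forms, {\it Linear Algebra Appl.} 12 (1975), 95--100.
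\bibitem{FGPRT} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas, Positive semidefinite rank, {\it Math. Program.} 153 (2015), 133--177.
\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, {\it Math. Oper. Res.} 38 (2013), 248--264.
\bibitem{HN} J. W. Helton and J. Nie, Semidefinite representation of convex sets, {\it Math. Program.} 122 (2010), 21--64.
\bibitem{Las} J. B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, {\it SIAM J. Optim.} 19 (2009), 1995--2014.
\bibitem{Rez} B. Reznick, Extremal PSD forms with few terms, {\it Duke Math. J.} 45 (1978), 363--374.
\bibitem{Sau} J. Saunderson, A convex form that is not a sum of squares, arXiv:2105.08432.
\bibitem{Sch18} C. Scheiderer, Spectrahedral shadows, {\it SIAM J. Appl. Algebra Geom.} 2 (2018), 26--44.
\bibitem{Sch21} C. Scheiderer, Second-order cone representation for convex sets in the plane, {\it SIAM J. Appl. Algebra Geom.} 5 (2021); arXiv:2004.04196.
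\bibitem{Sch25} C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121.
\bibitem{YJL} C. Yang, L. Jiao and J. H. Lee, First-order SDSOS-convex semi-algebraic optimization and exact SOCP relaxations, arXiv:2509.07418.
\end{thebibliography}

\end{document}
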